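\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}

\begin{document}

\title{The number of MARS terms needed to approximate a ReLU neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ReLU networks can imitate multivariate adaptive regression splines (MARS) with only logarithmically more parameters. We ask what the opposite direction costs for the smallest network, a single neuron $(\bs w\cdot\bs x-b)_+$ on $[0,1]^d$. Suppose that the kink passes through the center of the cube and that $|w_1|$ is the largest weight. We show that the number of MARS terms needed for sup-norm error $\eps$ lies between $c\prod_{j\ge2}(1+c|w_j|/\eps)$ and $Cd\prod_{j\ge2}(1+C|w_j|/\eps)$. Knots and coefficients are free, and the constants do not depend on the dimension. A similar formula holds for every shift $b$. For weights $1/d$, the best $M$-term error is of order $1/(d(M^{1/(d-1)}-1))$ for all $M\ge d^2$, so it decays like $1/\log M$ until $M$ is exponential in $d$. We also determine the MARS approximation rate of every fixed ReLU network and derive a lower bound for the risk of all MARS estimators.
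\end{abstract}

\section{Introduction}

MARS \cite{Friedman} and neural networks with ReLU activation function are both built from the function $(x)_+=\max(x,0)$. MARS applies it to single inputs and multiplies the results. A network applies it to linear combinations of the inputs. To compare the two methods, one has to know how well each can imitate the basic operation of the other.

Networks imitate products well. Eckle and Schmidt-Hieber \cite{ES} approximate any MARS function with $M$ terms and bounded coefficients up to error $\eps$ by a network with $O(M\log(M/\eps))$ parameters. For the other direction they give examples. One of them is the neuron $(x_1+x_2-1)_+$, for which $M$ terms leave an error of at least $1/(8(M+1))$.

Neurons in applications have many inputs, and their weights have different sizes. How many MARS terms does such a neuron cost? Lower bounds for fixed bases do not answer this, because MARS can adapt its variables and knots to the target. Counting arguments do not apply to a single function. Moreover, the terms can have large coefficients and cancel each other almost completely.

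We answer the question for every dimension, weight vector, shift and accuracy, up to a factor $O(d)$ in the number of terms and an absolute constant in the accuracy. For a kink through the center of the cube, every input except the most important one multiplies the cost by about $1+|w_j|/\eps$. This includes inputs whose weight is far below $\eps$. In high dimensions, the neuron that averages its inputs therefore needs exponentially many terms in $1/\eps$. The lower bounds also hold for adaptively selected Faber-Schauder functions and for tree ensembles.

There are three further results. In high dimensions, the averaging neuron is as hard as any shallow network with the same $\ell^1$ weight norm. In fixed dimension, every ReLU network that is not additive has approximation rate $M^{-1/\kappa}$ for an integer $\kappa\le d-1$, and again a single neuron is the worst case. Finally, under uniform design, no MARS estimator with at most $n$ terms learns the averaging neuron from $n$ observations at a rate faster than $n^{-3/(d-1)}$.

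Among related work, \cite{KKL} extends the simulation of MARS by networks, and \cite{KFG} obtains rates for a MARS variant under mixed smoothness, which the averaging neuron does not have. Known separations between networks and linear methods concern spaces or random features chosen independently of the target \cite{Barron93,YS}. The slow convergence of wavelet expansions at hyperplane singularities in fixed dimension is classical, see \cite{Candes}. On the vertices of the cube, MARS terms are multiples of conjunctions, and there exponential lower bounds come from random restrictions combined with degree bounds, cf.\ \cite{KP,Paturi}. Our lower bound adapts the restriction idea to a Fourier coefficient, so that it can be multiplied with the knot-counting argument of \cite{ES}. The upper bound combines sparse grids \cite{Smolyak,BG} with sampling from a polynomial approximation. Polynomial approximations of the ReLU with coefficients of size $e^{O(1/\eps)}$ were used for learning in \cite{GKKT}. We are not aware of earlier matching bounds for free-knot products with constants independent of the dimension.

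Section \ref{sec.classes} introduces the function classes. The approximation results are stated in Section \ref{sec.main}, and Section \ref{sec.risk} treats nonparametric regression. The longer proofs are collected in Section \ref{sec.proofs}.

\medskip
{\it Notation:} Bold letters are vectors, $|\cdot|_1$ is the $\ell^1$-norm, and $d\ge2$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are taken over $[0,1]^d$ unless another domain is given. The letters $c,C$ denote positive absolute constants that may change from line to line. Except in Theorem \ref{thm.deep} and its proof, the symbols $\lesssim,\gtrsim,\asymp$ also hide only absolute constants.

\section{Spline type function classes}\label{sec.classes}

A MARS term is a function
\begin{align}\label{eq.term}
h(\bs x)=\prod_{j\in I}\big(\sigma_j(x_j-\tau_j)\big)_+,\qquad I\subseteq\{1,\ldots,d\},\quad \sigma_j\in\{-1,1\},\quad \tau_j\in[0,1].
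\end{align}
The constant function, with $I=\emptyset$, counts as a term.

\begin{defi}[MARS approximation error]
For $M\ge1$, let $\cM_M$ be the set of linear combinations of at most $M$ terms \eqref{eq.term} with arbitrary real coefficients. Put
\[
E_M(f)=\inf_{g\in\cM_M}\|f-g\|_\infty,
\]
and let $N(f,\eps)$ be the smallest $M\ge1$ such that $\|f-g\|_\infty\le\eps$ for some $g\in\cM_M$.
\end{defi}

Our lower bounds for a neuron use only two properties of the factors in \eqref{eq.term}.

\begin{defi}[Admissible products]
A function on $[0,1]$ is admissible if
\begin{itemize}
\item[(i)] it is piecewise affine with at most three breakpoints, where jumps are allowed, and
\item[(ii)] it is constant, or it vanishes at $0$ or at $1$.
\end{itemize}
The class $\cA_M$ consists of all sums of at most $M$ products $\prod_{j=1}^d\phi_j(x_j)$ of admissible functions.
\end{defi}

Then $\cM_M\subseteq\cA_M$. The class $\cA_M$ also contains all linear combinations of $M$ tensor Faber-Schauder functions, whose factors are $1$, $x$ and dyadic hat functions. It further contains all ensembles of axis-parallel regression trees with $M$ leaves in total. Both classes are invariant under the reflections $x_j\mapsto1-x_j$.

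\section{Spline type methods vs.\ ReLU networks}\label{sec.main}

\subsection{Approximation of a single neuron}

Let $f(\bs x)=(\bs w\cdot\bs x-b)_+$, with the inputs ordered such that $|w_1|\ge\ldots\ge|w_d|$. The number
\[
t=\min\Big\{\max_{\bs x\in[0,1]^d}(\bs w\cdot\bs x-b),\ \max_{\bs x\in[0,1]^d}(b-\bs w\cdot\bs x)\Big\}
\]
measures how deeply the kink cuts into the cube. We assume $t>0$, since otherwise $f$ is affine on the cube. Define
\begin{align}\label{eq.P}
P(\eps)=\max\Big\{\prod_{j=2}^d\Big(1+\frac{u_j}{\eps}\Big)\ :\ 0\le u_j\le|w_j|,\ \ \sum_{j=2}^du_j\le t\Big\}.
\end{align}

\begin{thm}\label{thm.main}
There is an absolute constant $C\ge1$ such that, for every such neuron and every $\eps>0$,
\[
C^{-1}P(C\eps)\le N(f,\eps)\le C\,d\,P(\eps/C).
\]
The lower bound remains true if $\cM_M$ is replaced by $\cA_M$.
\end{thm}

If the kink passes through the center of the cube, then $t=|\bs w|_1/2$ and $u_j=|w_j|/2$ is feasible in \eqref{eq.P}. This gives the bounds in the abstract.

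\medskip
{\bf The case of equal weights:} Consider
\[
f_d(\bs x)=\Big(\frac{x_1+\ldots+x_d}{d}-\frac12\Big)_+.
\]
Up to a factor two, $f_2$ is the example in Lemma 4.6 of \cite{ES}.

\begin{cor}\label{cor.equal}
For all $d\ge2$ and $M\ge d^2$,
\[
E_M(f_d)\asymp\frac1{d\,(M^{1/(d-1)}-1)}\asymp
\begin{cases}1/\log M,& M\le2^d,\\ d^{-1}M^{-1/(d-1)},& M>2^d.\end{cases}
\]
\end{cor}

\begin{proof}
The maximum in \eqref{eq.P} is attained at $u_j=1/(2(d-1))$. For $M>1$, the solution of $P(\eps)=M$ is therefore
\[
\eps(M)=\frac1{2(d-1)(M^{1/(d-1)}-1)}.
\]
With the constant $C$ of Theorem \ref{thm.main}, we get $E_M(f_d)\ge\eps(CM)/C$, and also $E_M(f_d)\le C\eps(M/(Cd))$ if $M>Cd$. Since $(1-e^{-z})/z$ is decreasing,
\[
\frac{\eps(M')}{\eps(M'')}\le\Big(\frac{M''}{M'}\Big)^{1/(d-1)}\frac{\log M''}{\log M'}\qquad\text{for }1<M'\le M''.
\]
Hence $\eps(CM)\asymp\eps(M)$. If $M\ge C^4$, then $M/(Cd)\ge M^{1/4}$, and so $\eps(M/(Cd))\asymp\eps(M)$. If $M<C^4$, the bound $E_M(f_d)\le1/2$ suffices.
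\end{proof}

For $1/d\le\eps\le1$, the neuron $f_d$ needs at least $ce^{c/\eps}$ terms. In this range the proof uses only property (ii) of admissible functions. The bound thus also holds for higher order MARS, where a variable may occur in arbitrarily many factors of a term.

The factor $d$ in Theorem \ref{thm.main} cannot be replaced by $o(d/\log d)$. For $f_d$ and fixed $\eps$, the quantity $P(\eps)$ is bounded in $d$. Now let $g\in\cM_M$ with $4M\log(8M)\le d/2$. The terms with at most $4\log(8M)$ factors involve at most $d/2$ variables. Draw $\bs x,\bs x'\in\{0,1\}^d$, using the same fair coins for these variables. For the other variables use independent coins, with mean $1/4$ in $\bs x$ and mean $3/4$ in $\bs x'$. With probability at least $3/4$, all longer terms vanish at both points, so that $g(\bs x)=g(\bs x')$. By the law of large numbers, $f_d(\bs x')-f_d(\bs x)>1/10$ with probability tending to one. Thus $N(f_d,1/20)\gtrsim d/\log d$.

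\subsection{Approximation of networks}

The logarithmic rate is not made worse by adding neurons, as long as the weight norm stays bounded.

\begin{thm}\label{thm.shallow}
Let $\mathcal B_d$ be the set of shallow networks $\sum_ic_i(\bs w_i\cdot\bs x-b_i)_+$ of any width with $\sum_i|c_i||\bs w_i|_1\le1$. Then $N(f,\eps)\le de^{C/\eps}$ for all $f\in\mathcal B_d$ and $\eps\in(0,1]$. Moreover,
\[
\sup_{f\in\mathcal B_d}E_M(f)\asymp\frac1{\log M}\qquad\text{for }d^2\le M\le2^d.
\]
\end{thm}

Next we fix a ReLU network $f$ of arbitrary depth and let $M$ grow. For a nonempty set $S\subseteq\{1,\ldots,d\}$ and $\bs z\in[0,1]^{S^c}$, let $f_{S,\bs z}$ be the function obtained by fixing the variables outside $S$ at $\bs z$. Put $D_S=\prod_{j\in S}\partial_j^2$, and let $Z(S,\bs z)$ be the support in $(0,1)^S$ of the distribution $D_Sf_{S,\bs z}$. The proof below shows that this is a finite union of convex sets. Denote by $\kappa(f)$ the largest dimension of any $Z(S,\bs z)$.

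If $f$ is additive on the cube, that is, a sum of univariate functions, then it is itself a MARS function. For all other networks, $\kappa(f)$ determines the rate.

\begin{thm}\label{thm.deep}
Let $f$ be a ReLU network that is not additive on $[0,1]^d$. Then $1\le\kappa(f)\le d-1$ and
\[
E_M(f)\asymp M^{-1/\kappa(f)},
\]
with constants depending on $f$.
\end{thm}

For example, $\kappa(f_d)=d-1$. In contrast, $\max(x_1,\ldots,x_d)$ is locally independent of every variable that is not maximal. All sets $Z(S,\bs z)$ then lie on the diagonal, and the rate is $1/M$ in every dimension.

\section{Risk comparison for nonparametric regression}\label{sec.risk}

Suppose we observe $Y_i=f_0(\bs X_i)+\xi_i$ for $i=1,\ldots,n$. The design points are independent and uniform on $[0,1]^d$, and the noise variables are independent standard normal and independent of the design. The prediction risk is $R(\widehat f,f_0)=\E\|\widehat f-f_0\|_2^2$. To bound it from below, we need the approximation error in $L^2$.

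\begin{thm}\label{thm.L2}
For all $d\ge2$ and $M\ge1$,
\[
\inf_{g\in\cA_M}\|f_d-g\|_2^2\gtrsim d^{-5/2}M^{-3/(d-1)}.
\]
There is an absolute constant $C$ such that, for $M\ge C^d$, this order is attained by a function in $\cM_M$.
\end{thm}

Consequently, every estimator with values in $\cA_n$, however it is computed, satisfies
\[
R(\widehat f,f_d)\gtrsim d^{-5/2}n^{-3/(d-1)}.
\]
Even with $2^d$ terms and unlimited data, the risk is at least $cd^{-5/2}$.

For comparison, consider least squares over the neurons with $|\bs w|_1\le1$ and $b\in[0,1]$. For a class of $[0,1]$-valued functions that contains $f_0$ and is covered by $\mathcal N\ge3$ sup-norm balls of radius $1/n$, the least squares risk is $O(\log\mathcal N/n)$, see \cite{SH} or Lemma 7.1 in \cite{ES}. Here we can take $\mathcal N\le(Cn)^{d+1}$, so the risk at $f_d$ is $O(d\log n/n)$.

We do not know the exact $L^2$ error when $M$ is subexponential in $d$.

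\section{Proofs}\label{sec.proofs}

For Theorem \ref{thm.main}, we reflect variables so that all $w_j\ge0$. Then $t=\min(b,|\bs w|_1-b)$. Both bounds are proved after dividing $f$ by a number $\eta\asymp\eps$. We write $a_j=w_j/\eta$ and keep the letters $f,b,t,u_j$ for the rescaled quantities. A vector $\bs u$ is called feasible if $0\le u_j\le a_j$ for $j\geq 2$ and $\sum_{j\ge2}u_j\le t$.

\subsection{Lower bound in Theorem \ref{thm.main}}

We show that an approximation with few terms has small Fourier coefficients in the direction of $\bs w$. To do so, we split the measure that defines a Fourier coefficient into pieces, most of which annihilate any given term exactly. The coefficients of the terms never enter the argument.

Let $R\ge240$ be an absolute constant, to be fixed in \eqref{eq.signal}. A {\it block system} is a box $Q=\prod_{i=0}^m[0,\ell_i]$ with $\ell_0\ge R$ and $\ell_i\le2\ell_0$. Each coordinate, or block, carries a probability measure $\nu_i$ and a set of allowed functions, all real, bounded and measurable.
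\begin{itemize}
\item Block $0$ is the {\it pivot}. Here $\nu_0$ has the symmetric triangular density on $[0,\ell_0]$. Piecewise affine functions with at most three breakpoints are allowed. If $\ell_0\le2R$, all functions are allowed.
\end{itemize}
Every block $i\ge1$ is of one of two types.
\begin{itemize}
\item An {\it interval block} has $\ell_i\ge R$, and $\nu_i$ is uniform. Piecewise affine functions with at most three breakpoints are allowed. Put $\theta_i=60/\ell_i$.
\item An {\it endpoint block} has $\ell_i\ge1$ and $\nu_i=(\delta_0+\delta_1+\delta_{\ell_i})/3$. A function is allowed if it is constant or vanishes at $0$ or at $\ell_i$. Put $\theta_i=0.97$.
\end{itemize}
The mass $\|\mu\|$ of a complex measure is its total variation. We say that $\mu$ {\it sees} $\phi$ if $\int\phi\,d\mu\ne0$.

\begin{lem}\label{lem.pieces}
For each $\lambda\in[1,2]$, the measure $e^{-\mathrm i\lambda y}\nu_i(dy)$ is a finite sum of complex measures on $[0,\ell_i]$, called pieces, with the following properties.
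\begin{itemize}
\item[(i)] For $i\ge1$, the pieces that see a given allowed function have total mass at most $\theta_i$. For an interval block, the absolute values of all pieces sum to $\nu_i$.
\item[(ii)] For $i=0$, one piece, the remainder, has mass $\lesssim\ell_0^{-2}$. The other pieces annihilate constants and are supported in intervals of length at most $4\pi$. Those among them that see a given allowed function have total mass $\lesssim\ell_0^{-1}$. The absolute values of all pieces sum to a measure with density $\lesssim\ell_0^{-1}$.
\end{itemize}
\end{lem}

\begin{proof}
We drop the block index. For an endpoint block put $z=e^{-\mathrm i\lambda}$ and take the four pieces
\[
\frac{1-z}{24}(\delta_0-\delta_1),\qquad\frac{7+z}{24}\,\delta_0,\qquad\frac{1+7z}{24}\,\delta_1,\qquad\frac{e^{-\mathrm i\lambda\ell}}3\,\delta_\ell.
\]
The first has mass at most $1/6$, and the others have mass at most $1/3$. A function vanishing at $0$ or at $\ell$ is therefore seen by mass at most $5/6$. Constants are not seen by the first piece. Since $|7+z|=|1+7z|\le(50+14\cos1)^{1/2}<7.6$, the other three have total mass below $0.97$.

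For an interval block or the pivot, write $\nu(y)$ for the density. Put $p=2\pi/\lambda\le2\pi$ and $H_k(y)=(1-|y/p-k|)_+$. The {\it regular} pieces are
\[
\nu(kp)H_k(y)e^{-\mathrm i\lambda y}\,dy
\]
for all integers $k$ with $[(k-1)p,(k+1)p]\subseteq[0,\ell]$. What is left is the remainder.

The Fourier transform of $H_k$ has a double zero at $\lambda$, so regular pieces annihilate affine functions. Each breakpoint lies in the interior of at most two supports. Hence at most six regular pieces see a piecewise affine function with three breakpoints.

If $\nu$ is uniform, a regular piece has mass $p/\ell$. The remainder has absolute density $(1-\sum_kH_k)/\ell$, which is supported on a set of length at most $3p$. As $9p\le60$, this proves (i).

If $\nu$ is triangular, it is bounded by $2/\ell$ and has slopes $\pm4/\ell^2$. The sum $\sum_k\nu(kp)H_k$ equals $\nu$ except within distance $2p$ of $0$, $\ell/2$ and $\ell$, where the difference is $O(\ell^{-2})$. This proves (ii) for $\ell>2R$. For $\ell\le2R$, we declare the whole measure to be the remainder.
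\end{proof}

Let $\nu=\bigotimes_i\nu_i$, and let $\rho$ be the density of $s(\bs y)=y_0+\ldots+y_m$ under $\nu$. Choose a maximizer $s^*$ of $\rho$ and put $\rho^*=\rho(s^*)$.

\begin{lem}\label{lem.block}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $f(\bs y)=(s(\bs y)-s^*)_+$, and let $g$ be a sum of $M$ products $\prod_{i=0}^m\phi_i(y_i)$ of allowed functions. If
\begin{align}\label{eq.few}
M(m+1)^2\prod_{i=1}^m\theta_i\le c_0,
\end{align}
then $\sup_Q|f-g|\ge c_0$. If in addition there is no endpoint block, the average of $(f-g)^2$ over $Q$ is at least $c_0\rho^*$.
\end{lem}

\begin{proof}
We first construct a test function that detects the kink. Fix a real $\gamma\in C_c^\infty(1,2)$ with $\int\gamma(\lambda)\lambda^{-2}d\lambda=-1$, and set
\[
\psi(v)=\int_1^2\cos(\lambda v)\gamma(\lambda)\,d\lambda.
\]
This is the second derivative of the Schwartz function $-\int\cos(\lambda v)\gamma(\lambda)\lambda^{-2}d\lambda$. Integration by parts gives $\int_0^\infty v\psi(v)\,dv=1$.

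The density of $\nu_0$ is at least $1/\ell_0$ on an interval of length $\ell_0/2$. Thus $y_1+\ldots+y_m$ falls into any interval of that length with probability at most $\ell_0\rho^*$. It follows that $|\rho'|\le4\ell_0^{-2}\cdot2\ell_0\rho^*\le8\rho^*/R$. We fix $R$ so large that
\begin{align}\label{eq.signal}
\int f\,\psi(s-s^*)\,d\nu\ge\rho^*\Big(1-\frac8R\int_0^\infty v^2|\psi(v)|\,dv\Big)\ge\frac{\rho^*}2.
\end{align}

Next we bound the same integral for $g$. Put $\Lambda=\sum_i\ell_i\le2(m+1)\ell_0$ and $\Delta=M\ell_0^{-1}\prod_{i\ge1}\theta_i$. Since $\rho^*\ge1/\Lambda$, condition \eqref{eq.few} implies
\begin{align}\label{eq.Delta}
(m+1)\Delta\le2c_0\rho^*.
\end{align}
Fix $\lambda\in[1,2]$. Multiplying out the decompositions of Lemma \ref{lem.pieces} writes $e^{-\mathrm i\lambda s}\nu$ as a finite sum of product measures $\mu_\alpha$. Call $\alpha$ {\it active} if $\mu_\alpha$ sees at least one of the $M$ products in $g$. For all other $\alpha$ we have $\int g\,d\mu_\alpha=0$.

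A product measure sees a product function only if it does so in every coordinate. Summing over the $M$ products, we find that the active $\mu_\alpha$ have total mass $\lesssim\Delta$. Those that contain the remainder of the pivot have total mass $\lesssim\Delta/\ell_0$. For these we use $0\le f\le\Lambda$. For the others, $|\int f\,d\mu_\alpha|\le4\pi\|\mu_\alpha\|$, because $f$ is $1$-Lipschitz in $y_0$ and the pivot piece annihilates constants. Hence
\[
\sum_{\alpha\text{ active}}\Big|\int f\,d\mu_\alpha\Big|\lesssim\Delta+\frac{\Lambda\Delta}{\ell_0}\lesssim c_0\rho^*.
\]
With $W_\lambda=\sum_{\alpha\text{ active}}|\mu_\alpha|$, we obtain
\[
\Big|\int g\,e^{-\mathrm i\lambda s}\,d\nu\Big|\le Cc_0\rho^*+\int|f-g|\,dW_\lambda.
\]
By the definition of $\psi$, the integral $\int g\,\psi(s-s^*)\,d\nu$ is bounded in absolute value by a constant times the supremum of the left hand side over $\lambda\in[1,2]$. For small $c_0$, comparison with \eqref{eq.signal} yields
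\[
\rho^*\lesssim\int|f-g|\,|\psi(s-s^*)|\,d\nu+\sup_{\lambda\in[1,2]}\int|f-g|\,dW_\lambda.
\]

The measure $|\psi(s-s^*)|\nu$ has mass $\lesssim\rho^*$, and by \eqref{eq.Delta} so does $W_\lambda$. Therefore $\sup_Q|f-g|\gtrsim1$. Without endpoint blocks, both measures have densities $\lesssim1$ with respect to the uniform distribution on $Q$. The Cauchy-Schwarz inequality then shows that the average of $(f-g)^2$ is $\gtrsim\rho^*$. The implied constants do not depend on $c_0$, so both claims follow after decreasing $c_0$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Suppose that some $g\in\cA_M$ has error at most $\eps$, and rescale with $\eta=2\eps/c_0$. The error becomes at most $c_0/2$. Let $\bs u$ be feasible, and put $v_j=u_j/2$ and $V=\sum_{j\ge2}v_j\le t/2$. It suffices to show
\begin{align}\label{eq.goal}
M\ge c\prod_{j\ge2}(1+cv_j).
\end{align}
This is trivial if $V\le10R$, so assume $V>10R$.

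We form blocks from disjoint sets of variables in two ways. A single variable gives a block of any length $\ell\le a_j$, by setting $a_jx_j=o_j+y$ with an offset $o_j\in[0,a_j-\ell]$. A group $G$ of variables gives a block of length $\ell=\sum_{j\in G}a_j$, by setting $x_j=y/\ell$ for all $j\in G$. On a group, a product of admissible functions is constant or vanishes at an endpoint.

Split $\{2,\ldots,d\}$ into
\[
J_1=\{j:v_j\ge R\},\qquad J_2=\{j:v_j<R\le a_j\},\qquad J_3=\{j:a_j<R\},
\]
and put $V_i=\sum_{j\in J_i}v_j$. If $a_1\ge R$, choose the blocks as follows.
\begin{itemize}
\item The variable $x_1$ is the pivot, with $\ell_0=\max(R,\max_jv_j)\le\min(a_1,V)$.
\item Each $j\in J_1$ gives an interval block of length $v_j$.
\item We select $\lfloor V_2/R\rfloor\le|J_2|$ variables from $J_2$ as interval blocks of length $R$.
\item From $J_3$ we form $\lfloor V_3/(R+1)\rfloor$ groups as endpoint blocks. Variables are added to a group until its length reaches $1$. Each length is then at most $R+1$, and $\sum_{j\in J_3}a_j\ge V_3$, so there are enough variables.
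\end{itemize}
If $a_1<R$, then $V_3=V$. In this case we first form a group of length in $[R,2R]$ as the pivot. Then we form $\lfloor(V-2R)/(R+1)\rfloor$ endpoint blocks as above.

In both cases we have a block system of total length $\Lambda\le2V\le t$. Fix the unused variables at constant values. Then $g$ is a sum of $M$ products of allowed functions, and $\bs a\cdot\bs x=o+s(\bs y)$. By choosing the offsets and the constant values, we can give $o$ any value in $[0,|\bs a|_1-\Lambda]$. This interval contains $b-s^*$, because $0\le s^*\le\Lambda\le\min(b,|\bs a|_1-b)$. For $o=b-s^*$, the neuron becomes $(s-s^*)_+$. By Lemma \ref{lem.block}, condition \eqref{eq.few} must fail.

Besides the pivot and the blocks from $J_1$, there are $m'\ge(V_2+V_3)/(R+1)-3$ blocks, each with $\theta_i\le0.97$. Using $(m+1)^2\lesssim1.01^m$, we conclude that
\[
M\gtrsim1.02^{m'}\prod_{j\in J_1}\frac{v_j}{120}\gtrsim e^{c(V_2+V_3)}\prod_{j\in J_1}\Big(1+\frac{v_j}{240}\Big).
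\]
This implies \eqref{eq.goal}.
\end{proof}

When $a_1<R$, only property (ii) of admissible functions was used. This case applies to $f_d$ with $\eps\ge1/d$, which justifies the statement on higher order MARS in Section \ref{sec.main}.

\subsection{Upper bound in Theorem \ref{thm.main}}

Small weights are handled by sampling and large weights by a Faber-Schauder expansion.

An {\it atom} is a product over the variables of factors $1$, $(1-x_j/\tau)_+$ or $(1-(1-x_j)/\tau)_+$, each with its own $\tau\in(0,1]$. Atoms are multiples of MARS terms. Let $\|g\|_*$ be the infimum of $\|\mu\|$ over all representations $g=\int h\,d\mu(h)$ by a signed measure on the atoms. The next lemma is Maurey's sampling argument in the sup-norm form of \cite{Barron92}.

\begin{lem}\label{lem.sample}
For all $M\ge1$, we have $E_M(g)\lesssim\|g\|_*\sqrt{d/M}$.
\end{lem}

\begin{proof}
By scaling, let $g=\E[\sigma h]$ for a random atom $h$ and a random sign $\sigma$. For $U$ uniform on $[0,1]$, we have $(1-x/\tau)_+=\mathbb P(x\le\tau U)$. Thus, given $(\sigma,h)$, there is a random box $B$ with $h(\bs x)=\mathbb P(\bs x\in B\mid\sigma,h)$. For independent copies, Jensen's inequality gives
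\[
\E\Big\|\frac1M\sum_{i=1}^M\sigma_ih_i-g\Big\|_\infty\le\E\sup_{\bs x}\Big|\frac1M\sum_{i=1}^M\sigma_i\mathbf 1(\bs x\in B_i)-g(\bs x)\Big|.
\]
In terms of the $2d$ endpoints of $B$, the event $\bs x\in B$ is an orthant of fixed orientation. For each sign, the events $\{\sigma=\pm1,\ \bs x\in B\}$ therefore form a class of VC dimension at most $2d$. Over a class of VC dimension $D\geq 1$, the expected largest deviation between empirical and true probabilities is $\lesssim\sqrt{D/M}$ (\cite{Vershynin}, Theorem 8.3.23). The claim follows.
\end{proof}

\begin{lem}\label{lem.poly}
For every integer $T\ge1$, there are nonnegative functions $q_0,\ldots,q_T$ on $[0,\infty)$ with sum one such that
\begin{itemize}
\item[(i)] $|\phi-\sum_i\phi(i)q_i|\lesssim1$ for every $1$-Lipschitz $\phi$ that is constant on $[T,\infty)$;
\item[(ii)] $\|\bs x\mapsto q_i(\bs a\cdot\bs x)\|_*\le e^{CT}$ for every $\bs a\in[0,\infty)^d$.
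\end{itemize}
\end{lem}

\begin{proof}
The Jackson kernel provides a positive linear operator $J$ from $C[0,1]$ to the polynomials of degree at most $T$, with $J1=1$ and $\|Ju-u\|_\infty\lesssim\operatorname{Lip}(u)/T$ (\cite{DL}, Chapter 7). Let $H_0,\ldots,H_T$ be the hat functions for the nodes $0,\ldots,T$, extended as constants beyond $T$. Define
\[
q_i(r)=J\big[z\mapsto H_i(-T\log z)\big](e^{-r/T}).
\]
These functions are nonnegative and sum to one. The interpolant $\sum_i\phi(i)H_i$ is within $1$ of $\phi$. As a function of $z=e^{-r/T}$, it has Lipschitz constant at most $eT$. This proves (i).

A polynomial of degree at most $T$ that is bounded by one on $[0,1]$ has coefficients with absolute sum at most $e^{CT}$. For $\beta\ge0$ and $x\in[0,1]$, Taylor's formula gives
\[
e^{-\beta x}=e^{-\beta}+\beta e^{-\beta}(1-x)+\int_0^1\beta^2\tau e^{-\beta\tau}(1-x/\tau)_+\,d\tau.
\]
The weights are nonnegative, and setting $x=0$ shows that their total is one. Taking products, we get $\|e^{-k\bs a\cdot\bs x/T}\|_*\le1$ for all $k\ge0$. This proves (ii).
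\end{proof}

\begin{lem}\label{lem.grid}
Let $a_1,\ldots,a_k>1$ and $t\ge k\ge1$. For every real $\beta\le t$, there is a MARS function $g$ on $[0,1]^k$ with at most
\[
C^k\prod_{j=2}^k\big(1+\min(a_j,t/k)\big)
\]
terms such that $|g(\bs x)-(\beta-\bs a\cdot\bs x)_+|\lesssim(1+|\beta-\bs a\cdot\bs x|)^{-2}$ for all $\bs x$.
\end{lem}

\begin{proof}
We first smooth the kink. Let $\omega_0$ be the probability density proportional to $(\sin v/v)^4$. By Bernstein's inequality, $\int|\omega_0^{(r)}|\le4^r$. Let $\chi$ be the convolution of $\mathbf 1_{[-2k,2k]}$ with $2k$ copies of $\mathbf 1_{[-1/2,1/2]}$. It equals one on $[-k,k]$, vanishes outside $[-3k,3k]$, and satisfies $|\chi^{(r)}|\le2^r$ for $r<2k$.

Let $\omega$ be the probability density proportional to $\chi\omega_0$, and put $\phi=(\beta-\cdot)_+*\omega$. Leibniz' rule gives $\int|\omega^{(r)}|\lesssim6^r$ for $r<2k$. Hence $|\phi^{(r)}|\lesssim6^r$ for $1\le r\le2k$. Since $\omega$ is even,
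\begin{align}\label{eq.smooth}
0\le\phi(v)-(\beta-v)_+=\int(z-|\beta-v|)_+\,\omega(z)\,dz\lesssim(1+|\beta-v|)^{-2},
\end{align}
and the difference vanishes for $|\beta-v|\ge3k$.

Put $y_j=a_jx_j$ and $F(\bs y)=\phi(y_1+\ldots+y_k)$ on $[0,\infty)^k$. Let $I_l$ be univariate linear interpolation on the grid $2^{-l}\mathbb N_0$. Set $U_0=I_0$, $U_l=I_l-I_{l-1}$ and $U_{\bs l}=U_{l_1}\otimes\ldots\otimes U_{l_k}$. For $l\ge1$, the function $U_lu$ is a combination of disjoint hat functions of height one. Its coefficients are $-1/2$ times second differences of $u$ with step $2^{-l}$. Writing these differences as integrals of second derivatives, we find
\[
\sup|U_{\bs l}F|\lesssim36^k4^{-|\bs l|_1}\qquad\text{for }\bs l\ne\bs0.
\]
Define $g=\sum_{|\bs l|_1\le L}U_{\bs l}F$. As $F=\sum_{\bs l}U_{\bs l}F$ and $\sum_{|\bs l|_1>L}4^{-|\bs l|_1}\le2^{k-L}$, there is an $L\lesssim k$ with $|F-g|\le(1+4k)^{-2}$.

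On each cell of the integer grid, $U_{\bs l}F$ depends only on the values of $F$ on that cell. Moreover, $U_{\bs0}$ reproduces affine functions and all other $U_{\bs l}$ annihilate them. Therefore $g=F$ wherever $|\beta-\sum_jy_j|\ge4k$. Together with \eqref{eq.smooth}, this proves the error bound.

It remains to count terms. Expand $U_{\bs l}F$ in products of the functions $1$ and $(y_j-z_j)_+$ with $z_j\in2^{-l_j}\mathbb N_0$. Only $z_j\le a_j$ matters on the cube, and then the products are multiples of MARS terms in $\bs x$. Assign the node $z_j=0$ to the factor $1$, so that each node $\bs z$ carries at most $2^k$ products.

The coefficient of a product depends only on the values of $U_{\bs l}F$ within sup-distance $1$ of its node, and thus on the values of $F$ within distance $2$. If $|\beta-\sum_jz_j|\ge5k$, then $F$ is affine there. Such nodes contribute at most $k+1$ terms altogether.

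For every other node, the vector $\bs n$ of integer parts satisfies $0\le n_j\le a_j$ and $|\beta-\sum_jn_j|\le6k$. Given $n_2,\ldots,n_k$, there are at most $12k+1$ choices of $n_1$. Since $\sum_{j\ge2}n_j\le7t$, the number of choices of $(n_2,\ldots,n_k)$ is at most
\[
e^{7k}\prod_{j=2}^k\ \sum_{0\le n\le a_j}e^{-nk/t}\le e^{7k}\prod_{j=2}^k\big(1+\min(a_j,t/k)\big).
\]
Each $\bs n$ accounts for at most $2^L$ nodes per level $\bs l$, and there are at most $2^{L+k}$ levels. The claim follows.
\end{proof}

\begin{proof}[Proof of the upper bound]
For arbitrary $\eta>0$, we construct an approximation of the rescaled neuron with error $\lesssim1$ and at most $Cd\prod_{j\ge2}(1+Cu_j)$ terms, for some feasible $\bs u$. The choice $\eta=c\eps$ then gives the result.

An affine function costs $d+1$ terms. After subtracting one or reflecting all variables, we may therefore assume $f(\bs x)=(t-\bs a\cdot\bs x)_+$. Put $A=\sum_{j=1}^d\min(a_j,1)$.

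Let $r(\bs x)$ be the sum of $a_jx_j$ over any set of variables, and let $T\ge1$ be an integer. By Lemmas \ref{lem.sample} and \ref{lem.poly}, there are MARS functions $\widetilde q_i$ of these variables, with at most $de^{CT}$ terms, such that $|\widetilde q_i-q_i(r)|\le(T+1)^{-2}$. Consequently,
\begin{align}\label{eq.qtilde}
\sum_{i=0}^T|\widetilde q_i|\le2\qquad\text{and}\qquad\Big|\phi(r)-\sum_{i=0}^T\phi(i)\widetilde q_i\Big|\lesssim1
\end{align}
for every $1$-Lipschitz $\phi$ that is constant on $[T,\infty)$ and satisfies $|\phi|\le T$.

\medskip
{\bf The case $t<A$:} Apply \eqref{eq.qtilde} with all variables, $T=\lceil t\rceil$ and $\phi(r)=(t-r)_+$. This uses at most $de^{C(t+1)}$ terms. The vector $u_j=t\min(a_j,1)/A$ is feasible, with $u_j\le1$ and $\sum_{j\ge2}u_j\ge t-1$. The required bound follows from $e^{Cu}\le1+e^Cu$ for $u\in[0,1]$.

\medskip
{\bf The case $t\ge A$:} Let $k\le A$ be the number of weights $a_j>1$. Put
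\[
s=\sum_{j\le k}a_jx_j,\qquad r=\sum_{j>k}a_jx_j,\qquad T=1+\Big\lfloor\sum_{j>k}a_j\Big\rfloor.
\]
For $i=0,\ldots,T$, Lemma \ref{lem.grid} gives a MARS function $g_i$ of $x_1,\ldots,x_k$ with $|g_i-(t-i-s)_+|\lesssim1$. If $k=0$, take $g_i=(t-i)_+$. Define
\[
g=g_0+\sum_{i=0}^T(g_i-g_0)\,\widetilde q_i.
\]
This is a MARS function, since the two factors in each product depend on disjoint sets of variables. For fixed $s$, apply \eqref{eq.qtilde} to $\phi(r)=(t-s-\min(r,T))_+-(t-s)_+$. As $r\le T$ on the cube and $|g_i-g_0-\phi(i)|\lesssim1$, we get $\|f-g\|_\infty\lesssim1$.

The number of terms is at most
\[
d\,e^{C(T+k)}\prod_{j=2}^k\big(1+\min(a_j,t/k)\big).
\]
Put $u_j=\min(a_j,t/k)/2$ for $j\le k$ and $u_j=a_j/2$ for $j>k$. The sum is at most $(t+A)/2\le t$, so $\bs u$ is feasible. For $j\le k$ we have $u_j\ge1/2$, and for $j>k$ we have $u_j\le1/2$. In both ranges, the contribution of a variable $j\ge2$ to the last display is at most $1+Cu_j$. The first variable contributes a constant factor. This completes the proof.
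\end{proof}

\subsection{Remaining proofs}

\begin{proof}[Proof of Theorem \ref{thm.shallow}]
Normalize the nonconstant neurons such that $|\bs w_i|_1=1$ and $\sum_i|c_i|\le1$. After reflections, which preserve $\|\cdot\|_*$, each neuron equals a constant plus $T^{-1}\phi(r)$. Here $r=T\sum_j|w_{ij}|x_j\in[0,T]$, and $\phi$ is $1$-Lipschitz with $\phi(0)=0$. Extend $\phi$ as a constant beyond $T$.

Apply Lemma \ref{lem.poly} and sum over the neurons. Up to a constant, $f$ is then within $C/T$ of a function $g$ with $\|g\|_*\le e^{CT}$. Lemma \ref{lem.sample} with $T\asymp1/\eps$ gives $N(f,\eps)\le de^{C/\eps}$. Together with $E_1(f)\le1$, this implies $E_M(f)\lesssim1/\log M$ for $M\ge d^2$. The matching lower bound is Corollary \ref{cor.equal}, since $f_d\in\mathcal B_d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.deep}]
There are finitely many hyperplanes such that $f$ is affine on each component of their complement. Their sign patterns divide each slice $(0,1)^S\times\{\bs z\}$ into relatively open convex cells. The number of cells is bounded independently of $\bs z$, and $f$ is affine on the closure of each cell. For a point $\bs p$ of a cell $G$ and small $\bs v$,
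\begin{align}\label{eq.local}
f_{S,\bs z}(\bs p+\bs v)=f_{S,\bs z}(\bs p)+f_G(\bs v),
\end{align}
where $f_G$ is positively homogeneous of degree one. It depends only on $G$, because $G$ and the direction of $\bs v$ determine the cell of $\bs p+\bs v$. The radius in \eqref{eq.local} can be chosen uniformly on compact subsets of $G$. Thus $Z(S,\bs z)$ is the union of the cells with $D_Sf_G\ne0$. Cells of full dimension are not among them, so $\kappa:=\kappa(f)\le d-1$.

Since $f$ is not additive, some bivariate slice has a nonzero mixed difference. That slice has a kink along a segment that is parallel to neither axis. Indeed, otherwise it would be affine on the rectangles of a grid, and all mixed differences would vanish. Near a generic point of the segment, $D_Sf_{S,\bs z}$ is a nonzero multiple of the second normal derivative of the line measure. Hence $\kappa\ge1$.

For the lower bound, take a cell $G\subseteq Z(S,\bs z)$ of dimension $\kappa$. Choose $\varphi\in C_c^\infty((-1,1)^S)$ with $\int f_GD_S\varphi\ne0$. For a suitable $h\asymp M^{-1/\kappa}$, there are $M+1$ disjoint cubes $\bs p+(-h,h)^S$ with $\bs p\in G$ on which \eqref{eq.local} holds. The operator $D_S$ maps the slice of a MARS term to a multiple of a point mass, possibly zero. For $g\in\cM_M$, the distribution $D_Sg_{S,\bs z}$ therefore vanishes on one of the cubes. For this cube,
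\[
\int(f-g)_{S,\bs z}(\bs p+h\bs v)\,D_S\varphi(\bs v)\,d\bs v=h\int f_GD_S\varphi,
\]
and so $\|f-g\|_\infty\gtrsim h$.

For the upper bound, interpolate $f$ multilinearly on the grid with mesh $h$, where $1/h$ is an integer. The error is $\lesssim h$, because $f$ is Lipschitz. Expand the interpolant in products of $1$, $x_j$ and $(x_j-ih)_+$ with $1\le i<1/h$. There are $2^d$ products without interior knots.

Consider a product that has interior knots exactly in the variables of $S\ne\emptyset$. Its coefficient is a linear combination, over $\bs z\in\{0,h\}^{S^c}$, of mixed second differences of $f_{S,\bs z}$ at the knot vector. Such a difference vanishes if the open cube of radius $h$ around the knot vector misses $Z(S,\bs z)$, as one sees by mollification and continuity. Only $O(h^{-\kappa})$ grid points lie within distance $h$ of a convex subset of the cube of dimension at most $\kappa$. The interpolant thus has $O(h^{-\kappa})$ terms.
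\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.L2}]
For $K>0$, we have $f_d=(s-dK/2)_+/(dK)$ with $s=\sum_jKx_j$.

For the lower bound, take $K=CM^{1/(d-1)}$ with a large constant $C\ge R$. Use $Kx_1$ as the pivot and $Kx_2,\ldots,Kx_d$ as interval blocks, all of length $K$. The density $\rho$ is symmetric and log-concave, so we can take $s^*=dK/2$. Chebyshev's inequality gives $\rho^*\gtrsim1/(K\sqrt d)$. Condition \eqref{eq.few} reads $Md^2(60/K)^{d-1}\le c_0$, and it holds for large $C$ because $d^2\le4^{d-1}$. By Lemma \ref{lem.block}, every $g\in\cA_M$ satisfies
\[
\|f_d-g\|_2^2\gtrsim(dK)^{-2}\rho^*\gtrsim d^{-5/2}K^{-3}.
\]

For the upper bound, let $K\ge2$ and apply Lemma \ref{lem.grid} with $k=d$, $a_j=K$ and $\beta=t=dK/2$. After reflecting all variables, we obtain a MARS function $g$ with at most $(CK)^{d-1}$ terms and
\[
|f_d-g|\lesssim(dK)^{-1}(1+|s-dK/2|)^{-2}.
\]
By Fourier inversion, the density of $s$ under the uniform distribution is at most $(\pi K)^{-1}\int|\sin v/v|^d\,dv\lesssim1/(K\sqrt d)$. Hence $\|f_d-g\|_2^2\lesssim d^{-5/2}K^{-3}$. The choice $K=M^{1/(d-1)}/C$ is allowed as soon as $M\ge(2C)^{d-1}$, and it gives the claim.
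\end{proof}

\end{document}
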